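# An active set method for convex programs that uses poly(l, log log κ) subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear optimization over a convex set cut by $l$ linear inequalities. The set is accessed only through a solver that returns solutions and multipliers of subproblems in which some inequalities are held at prescribed values and the rest are dropped. For a set described by one second-order cone, the active set method of Erdoğan and Iyengar has an iteration bound of $l2^l$. We treat every closed convex set. If the optimal set is nonempty and bounded, and an upper bound $\kappa$ on a condition number is given, our deterministic method finds an exact optimal solution with a number of subproblems polynomial in $l$ and $\log\log\kappa$. For any number of second-order cone and semidefinite constraints with integer data, again with a nonempty bounded optimal set, the count is polynomial in the dimensions and the logarithm of the bit length. The method uses the recent polynomial algorithm for fixed points of maps that are nonexpansive in the maximum norm.

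## 1 Introduction

We consider convex programs of the form

$$
\begin{array}{rl}\min & f^Tx,\\ \text{subject to} & x\in\mathcal C,\\ & Ex\ge 0,\end{array}\tag{1}
$$

where $f\in\mathbf R^n$, $E\in\mathbf R^{l\times n}$, $l\ge2$, and $\mathcal C\subseteq\mathbf R^n$ is convex. A convex objective or a nonzero right-hand side can be moved into $\mathcal C$ by adding a variable. When

$$
\mathcal C=\{x: Hx=g,\ Dx\in\mathcal Q\}\tag{2}
$$

and $\mathcal Q\subseteq\mathbf R^p$ is the second-order cone, (1) is a single-cone second-order cone program (SOCP).

Active set methods are useful when (1) becomes easy once its inequalities are removed. The single-cone SOCP, which models linear programs with ellipsoidal cost uncertainty, is such a case: without inequalities it has a closed form solution [1]. Erdoğan and Iyengar [8] built an active set method on this fact. Each of their iterations holds some dual variables at zero and solves at most three linear systems, and they bound the number of iterations by $l2^l$. Other pivoting and active set methods for one cone appear in [2, 3, 16]. We ask how many inequality-free subproblems are needed when $\mathcal C$ is arbitrary.

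Two kinds of general bounds are known. Combinatorial bounds depend on $l$ alone but are superpolynomial. For example, Gärtner's randomized algorithm [10] makes an expected $e^{O(\sqrt l)}$ calls to a local improvement routine. Cutting plane methods [11] are polynomial in $l$ and $\log\kappa$, where $\kappa$ measures the range and accuracy required. However, $\log\kappa$ can be exponential in $n$ for SOCPs with small integer data, as the constraints $x_1=2$, $x_{j+1}\ge x_j^2$ show. For linear programs the obstacle has been removed by OpenAI's strongly polynomial algorithm [17], which was accelerated in [12]. See also [7] for separable quadratic objectives. These algorithms work with an explicit constraint matrix.

We prove that a number of subproblems polynomial in $l$ and $\log\log\kappa$ suffices for an exact solution (Theorem 2). Here $\mathcal C$ is any closed convex set, the optimal set is nonempty and bounded, and $\kappa$ is a given number that is admissible in the sense of Definition 1. The polynomial does not depend on $n$ or on $\mathcal C$. No constraint qualification, nondegeneracy or smoothness is assumed. Our subproblems are the usual working set subproblems, except that an inequality in the working set may be held at a nonzero value. For (2) with a strictly feasible cone constraint they still have closed form solutions. To our knowledge, this is the first bound for general convex sets that is polynomial in $l$ and sublogarithmic in $\kappa$.

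The idea of finding a diagonal scaling by a search in the maximum norm comes from [17], and rescaling methods go back at least to Chubanov [5]. The search itself is a published fixed point algorithm (Theorem 1), which we use as a black box. Our contribution is to connect it to an arbitrary convex set. We show that $l+1$ subproblems give either a nearby point of the set or a deep cut, however badly the set is scaled. We then use this to approximate a nonexpansive map whose fixed points are good scalings. The objective is handled by Megiddo's parametric search [15].

The result has limits. The bound is not independent of the data, so for linear programs it is weaker than [17]. The working sets do not change by single pivots, and the polynomial has high degree. We count subproblems and unit-cost operations, and make no claim about the bit length of the iterates.

Section 2 defines the subproblems and derives cuts from them. Section 3 solves the feasibility problem, and Section 4 recovers an exact optimal solution. Conic programs are discussed in Section 5.

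## 2 Formulation of the subproblems

Throughout, $\|\cdot\|$ is the maximum norm and $v^*$ is the optimal value of (1). An *operation* is a real arithmetic operation, comparison or square root, or a bit operation. For a working set $W\subseteq\{1,\dots,l\}$ and $b\in\mathbf R^W$, let $E_W$ denote the rows of $E$ indexed by $W$, and put

$$
v(W,b)=\inf\{f^Tx:\ x\in\mathcal C,\ E_Wx=b\}\in[-\infty,+\infty].\tag{3}
$$

**Assumption 1** *A solver is available that, given $(W,b)$, returns the following.*

*(a) The value $v=v(W,b)$.*

*(b) A minimizer of (3), if one exists. If (3) is feasible but has no minimizer, it returns a feasible point with objective value below any number $\gamma>v$ that we name.*

*(c) If $W\neq\emptyset$, a nonzero $h\in\mathbf R^W$ such that $h^T(E_Wx-b)\le0$ for all $x\in\mathcal C$ with $f^Tx<v$.*

The vector $h$ is a multiplier or an infeasibility certificate. It always exists, because $b$ lies outside the convex set $\{E_Wx: x\in\mathcal C,\ f^Tx<v\}$.

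Call $x\in\mathcal C$ an *$\epsilon$-solution* if $Ex\ge-\epsilon$ and $f^Tx\le v^*+\epsilon$.

**Definition 1** *A number $\kappa\ge4$ is* admissible *if the following hold with $\epsilon=1/\kappa$.*

*(i) $|v^*|\le\kappa$, and some optimal solution $x^*$ has $Ex^*\le\kappa$.*

*(ii) For every $\epsilon$-solution $x$ there is an optimal solution $x^\circ$ such that $(Ex^\circ)_i=0$ whenever $(Ex)_i\le0$.*

*(iii) No working set satisfies $v^*-\epsilon<v(W,0)<v^*$.*

Each condition remains true when $\kappa$ increases. The infimum of the admissible numbers is our condition number.

**Lemma 1** *If $\mathcal C$ is closed and the optimal set of (1) is nonempty and bounded, then an admissible $\kappa$ exists.*

The proof is in Appendix A.1. Our algorithm relies on the following result from the work of OpenAI [17]. See [9, Theorem 4.1] for an exposition and [13, Lemma 4] for the form used here. A quasipolynomial algorithm was given earlier in [19].

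**Theorem 1** *Let $F:[-1,1]^d\to[-1,1]^d$ be nonexpansive in the maximum norm, and suppose that $F$ can be evaluated at dyadic points to any requested number of bits. A deterministic algorithm finds a dyadic point $w$ with $\|F(w)-w\|\le2^{-q}$. Its number of queries, their lengths, and its number of bit operations are polynomial in $d$ and $q$.*

### 2.1 Computing a point near a box

Let $\mathcal K\subseteq\mathbf R^l$ be convex. A *slice oracle* for $\mathcal K$ answers a query $(W,b)$ with $W\ne\emptyset$ in one of two ways:

- with a point $u\in\mathcal K$ such that $u_W=b$; or
- with a nonzero $h\in\mathbf R^W$ such that $h^T(u_W-b)\le0$ for all $u\in\mathcal K$.

For $W=\emptyset$ it returns a point of $\mathcal K$ or reports that $\mathcal K$ is empty. We ask this query once, at the start, and reuse the point afterwards. We may therefore assume that $\mathcal K\neq\emptyset$.

Rescaling queries and answers gives a slice oracle for the image of $\mathcal K$ under any positive diagonal matrix. Assumption 1 gives a slice oracle for each level set

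$$
\mathcal K(\gamma)=\{Ex:\ x\in\mathcal C,\ f^Tx<\gamma\}.\tag{4}
$$

It answers with a point if $v(W,b)<\gamma$, and otherwise with $h$, or with "empty" when $W=\emptyset$.

A slice oracle may return points that are very far away and cuts that have no depth. The algorithm in Figure 1 overcomes both defects, and it never removes an index from its working set.

> **The PROBE Algorithm**
> **Input:** a slice oracle for $\mathcal K$, a center $c\in\mathbf R^l$, a radius $r>0$.
>
> Set $W\leftarrow\emptyset$. For $j=0,1,\dots,l$:
> 1. Query $(W,b)$. If the answer is a vector $h$, pad it with zeros and return it.
> 2. Let $u^j$ be the point received. If $|u^j_i-c_i|\le3^jr$ for all $i\notin W$, return $u^j$.
> 3. Choose $i\notin W$ maximizing $|u_i^j-c_i|$. Add $i$ to $W$ and set $b_i\leftarrow c_i+3^jr\,\mathrm{sign}(u_i^j-c_i)$.

*Figure 1: Finding a nearby point or a deep cut*

**Lemma 2** *After at most $l+1$ queries, PROBE returns either a point $u\in\mathcal K$ with $\|u-c\|\le3^lr$, or a vector $h\ne0$ such that*

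$$
h^T(u-c)\le-r\|h\|_1\quad\text{for all }u\in\mathcal K.
$$

**Proof:** Translate so that $c=0$, and let $W_j$ be the working set in round $j$. Since $W_l$ contains every index, the algorithm returns by round $l$. A returned point clearly has the stated norm.

Suppose that $h$ is returned in round $k$. The affine function $\phi(u)=h^T(u_{W_k}-b)$ is nonpositive on $\mathcal K$. We claim that it is nonnegative on $[-r,r]^l$.

Assume instead that $\phi(z^0)<0$ and $\|z^0\|\le r$. We construct $z^1,\dots,z^k$ such that

$$
\phi(z^j)<0,\qquad z^j_{W_j}=b_{W_j},\qquad |z^j_t|\le3^jr\quad(t\notin W_j).
$$

Given $z^j$ with $j<k$, let $i$ be the index added in round $j$, and put $\rho=3^jr$. By symmetry we may assume that $M=u_i^j>\rho$. Since $z_i^j\le\rho$, some $\lambda\in[0,1)$ satisfies $(1-\lambda)z_i^j+\lambda M=\rho$. Put

$$
z^{j+1}=(1-\lambda)z^j+\lambda u^j.
$$

This point agrees with $b$ on $W_{j+1}$. Also $\phi(z^{j+1})<0$, because $\lambda<1$ and $\phi(u^j)\le0$. Finally, $\lambda M\le2\rho$, so the choice of $i$ gives $|z_t^{j+1}|\le\rho+\lambda M\le3\rho$ for $t\notin W_{j+1}$.

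The last point agrees with $b$ on $W_k$, so $\phi(z^k)=0$. This contradiction proves the claim.

Evaluating $\phi$ at $-r\,\mathrm{sign}(h)$ gives $h_{W_k}^Tb\le-r\|h\|_1$. Since $h^Tu\le h_{W_k}^Tb$ on $\mathcal K$, the lemma follows. ■

From now on let $\theta=2^{-25}/l$.

**Lemma 3** *Let $Z\subseteq[-3,3]^l$ be a nonempty box. With $O(l^4)$ queries and polynomially many operations, a procedure BOXTEST$(\mathcal K,Z)$ either returns a point of $\mathcal K$ within distance $\theta$ of $Z$, or correctly reports that $\mathcal K\cap Z=\emptyset$. A returned point is one supplied by the oracle.*

**Proof:** Put $r=3^{-l}\theta/2$. Run the central cut ellipsoid method, starting from the Euclidean ball of radius $4\sqrt l$ about the origin. Let $c$ be the current center.

If $c$ is farther than $\theta/2$ from $Z$, let $h$ be the signed unit vector of a coordinate that witnesses this. Otherwise call PROBE$(c,r)$. If it returns a point, that point is within $\theta$ of $Z$ and we stop. If it returns a vector, call that vector $h$. In both remaining cases keep the half-space $h^T(y-c)\le0$.

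Suppose that $z\in\mathcal K\cap Z$. The cube $z+[-r,r]^l$ lies in the initial ball. By Lemma 2 and $r\le\theta/2$, it also lies in every half-space that is kept. Each step multiplies the volume by at most $e^{-1/(2l+2)}$ [11]. After $O(l^2\log(4\sqrt l/r))=O(l^3)$ steps the volume is less than that of the cube, and we may report that no such $z$ exists. ■

We say that the test *succeeds* if it returns a point.

## 3 Active set algorithm for the feasibility problem

Fix $T=2^q\ge16$. In this section we look for a point $u\in\mathcal K$ with $u\ge-2^{-T}$, using a number of queries polynomial in $l$ and $q$. BOXTEST has only the modest accuracy $\theta$, so we must find a scaling of the coordinates in which this accuracy is enough.

For $w\in\mathbf R^l$ let $\Delta_w=\mathrm{diag}(2^{w_1},\dots,2^{w_l})$, and define

$$
B=[-\theta,1]^l,\qquad\widehat{\mathcal K}=\{\tau u:\ 0\le\tau\le1,\ u\in\mathcal K\},
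$$

$$
m_i(w)=\sup\{y_i:\ y\in B,\ \Delta_wy\in\widehat{\mathcal K}\},\qquad\mu_i(w)=\min\{20,-\log_2m_i(w)\}.
$$

Thus $m_i(w)\in[0,1]$, and $\mu_i(w)=20$ when $m_i(w)=0$. Let $[a]_T$ denote the point of $[-T,T]$ nearest to $a$. Define $G:[-T,T]^l\to[-T,T]^l$ by

$$
G_i(w)=\big[w_i+10-\mu_i(w)\big]_T.\tag{5}
$$

The map raises the scale of coordinate $i$ when a nearly nonnegative point can make that coordinate large, and lowers it otherwise. The next proof is the classical argument for order preserving maps [6].

**Lemma 4** *$G$ is nonexpansive in the maximum norm.*

**Proof:** Put $M_i(w)=2^{w_i}m_i(w)=\sup\{z_i: z\in\widehat{\mathcal K}\cap\Delta_wB\}$. Let $\|w-w'\|\le\delta$. If $z\in\widehat{\mathcal K}\cap\Delta_wB$, then $2^{-\delta}z\in\widehat{\mathcal K}\cap\Delta_{w'}B$. Hence $M_i(w')\ge2^{-\delta}M_i(w)$, and the same holds with $w$ and $w'$ exchanged. Therefore

$$
w_i-\mu_i(w)=\max\{w_i-20,\ \log_2M_i(w)\}
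$$

is 1-Lipschitz. Truncation to $[-T,T]$ preserves this property. ■

The procedure in Figure 2 evaluates $\mu$ up to an additive constant. We write $\mathcal K_w=\Delta_w^{-1}\mathcal K$.

> **The ESTIMATE Procedure**
> **Input:** an integer vector $w\in[-T,T]^l$.
>
> 1. Let test $s$ be BOXTEST$(2^{-s}\mathcal K_w,B)$. If test $2T$ does not succeed, return FAIL.
> 2. If test $0$ succeeds, set $s\leftarrow0$. Otherwise use bisection to find $s\in\{1,\dots,2T\}$ such that test $s$ succeeds and test $s-1$ does not. Let $y^0$ be the point returned by test $s$.
> 3. For $i=1,\dots,l$ and $k=0,\dots,20$, run BOXTEST$\big(2^{-s}\mathcal K_w,\ \{y\in3B: y_i\ge2^{-k-2}\}\big)$. Let $k_i$ be the least $k$ that succeeds, and let $y^i$ be its point. If none succeeds, set $k_i\leftarrow20$ and $y^i\leftarrow y^0$.
> 4. Return $s$, $k_1,\dots,k_l$ and $y^0,\dots,y^l$.

*Figure 2: Estimating the map $G$*

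The procedure makes $O(l+q)$ box tests. Each power of two that it needs costs $O(q)$ operations by repeated squaring.

**Lemma 5** *If ESTIMATE returns FAIL, then $\mathcal K\cap[0,2^T]^l=\emptyset$. Otherwise:*

*(a) $y^0,\dots,y^l\in2^{-s}\mathcal K_w\cap4B$, and $s=0$ if $\mathcal K_w$ meets $B$;*

*(b) $|k_i-\mu_i(w)|\le5$ for every $i$;*

*(c) if $\mu_i(w)\le19$, then $y_i^i\ge2^{-22}$.*

**Proof:** If $u\in\mathcal K\cap[0,2^T]^l$, then $2^{-2T}\Delta_w^{-1}u\in B$, so test $2T$ succeeds. Part (a) follows from Lemma 3, which also gives $y^0\in2B$.

Consider any $y=\tau u\in B$ with $u\in\mathcal K_w$ and $0\le\tau\le1$. We have $\tau\le2^{1-s}$. This is trivial for $s=0$. For $s\ge1$, a larger $\tau$ would give $2^{1-s}u\in B$, and test $s-1$ would have succeeded.

Put $\sigma=2^{s-1}\tau\in[0,1]$. The point

$$
y'=\sigma2^{-s}u+(1-\sigma)y^0=\tfrac12y+(1-\sigma)y^0
$$

lies in $2^{-s}\mathcal K_w\cap3B$, and $y_i'\ge y_i/2-2\theta$.

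Suppose that $m_i(w)\ge2^{-k}$ for some $k\in\{0,\dots,20\}$. We can choose $y$ with $y_i\ge\frac34\,2^{-k}$. Since $2\theta\le2^{-k-3}$, we get $y_i'\ge2^{-k-2}$, so the test for $(i,k)$ succeeds. It follows that $k_i\le\lceil\mu_i(w)\rceil$.

Conversely, if the test for $(i,k_i)$ succeeds, then

$$
y_i^i\ge2^{-k_i-2}-\theta\ge2^{-k_i-3}.
$$

The point $y^i/4$ is feasible in the definition of $m_i(w)$, so $\mu_i(w)\le k_i+5$. If no test for $i$ succeeds, then $\mu_i(w)\le20=k_i$. This proves (b).

If $\mu_i(w)\le19$, the test for $(i,k_i)$ succeeds with $k_i\le19$, which gives (c). ■

The estimates need not define a nonexpansive map, so we correct them before passing them to the algorithm of Theorem 1. Keep a table of the earlier queries $w^t$ and answers $g^t$. For a new query $w$, run ESTIMATE$(\bar w)$ with $\bar w=\lfloor w\rfloor$. Put $\tilde g_i=[\bar w_i+10-k_i]_T$, and let the answer $g_i$ be the point nearest to $\tilde g_i$ in

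$$
J_i=[-T,T]\ \cap\ \bigcap_t\big[g_i^t-\|w-w^t\|,\ g_i^t+\|w-w^t\|\big].\tag{6}
$$

The answers are dyadic, and they are rounded if fewer bits are requested.

**Lemma 6** *Whatever the integers $k_i$ are, each $J_i$ is nonempty and the table extends to a nonexpansive map of $[-T,T]^l$ into itself. If the $k_i$ come from a slice oracle for $\mathcal K$, every answer satisfies $\|g-G(w)\|\le6$.*

**Proof:** By induction, $\|g^t-g^{t'}\|\le\|w^t-w^{t'}\|$ for all entries of the table. The intervals in (6) therefore meet pairwise, so $J_i\neq\emptyset$, and the new entry preserves the inequality. McShane's formula [14], which sends $w$ to the vector with coordinates $[\min_t(g_i^t+\|w-w^t\|)]_T$, gives the extension.

By Lemmas 4 and 5, $|\tilde g_i-G_i(w)|\le6$. Suppose that $g_i>\tilde g_i$. Then $g_i\ge G_i(w)-6$. Also $g_i$ is the left endpoint of $J_i$ and exceeds $-T$. Hence, for some $t$, induction gives

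$$
g_i=g_i^t-\|w-w^t\|\le G_i(w^t)+6-\|w-w^t\|\le G_i(w)+6.
$$

The case $g_i<\tilde g_i$ is symmetric. ■

> **The LEVEL Algorithm**
> **Input:** a slice oracle for $\mathcal K$, and $T=2^q$.
>
> 1. Query $W=\emptyset$. If $\mathcal K$ is reported empty, return FAIL.
> 2. Run the algorithm of Theorem 1, rescaled to $[-T,T]^l$, with target residual $1$. Answer its queries by (6), and treat its output $w$ as one more query. If any call of ESTIMATE fails, return FAIL.
> 3. Let $s,y^0,\dots,y^l$ come from the last call, ESTIMATE$(\bar w)$. If $s>0$, return FAIL. Otherwise return
> $$u=\frac1{l+1}\sum_{j=0}^l\Delta_{\bar w}y^j.$$

*Figure 3: Feasibility algorithm*

We can now state the convergence result for this section.

**Lemma 7** *LEVEL stops after $(l+q)^{O(1)}$ queries and operations, even if the answers are not consistent with any convex set. Given a slice oracle for $\mathcal K$, it behaves as follows.*

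*(a) If it returns a point $u$, then $u$ is an average of points supplied by the oracle, and $u\ge-2^{-T}$.*

*(b) It returns a point whenever $\mathcal K$ meets $[0,2^{T-9}]^l$.*

**Proof:** By Lemma 6, the answers given to the fixed point algorithm are at all times those of some nonexpansive map. Since that algorithm is deterministic, it stops within the bound of Theorem 1. All other loops have bounded length whatever the answers are.

Now suppose that we have a slice oracle and that step 3 is reached. Apply Theorem 1 to an extension of the final table. The last answer satisfies $\|g-w\|\le1$, so $\|G(w)-w\|\le7$ by Lemma 6. Lemma 4 then gives

$$
\|G(\bar w)-\bar w\|\le9.\tag{7}
$$

(a) Since $s=0$, the vectors $\Delta_{\bar w}y^j$ are points supplied by the oracle. Fix $i$.

If $\bar w_i\le9-T$, Lemma 5(a) gives $u_i\ge-4\theta\,2^{9-T}\ge-2^{-T}$.

If $\bar w_i\ge10-T$, then $G_i(\bar w)\ge\bar w_i-9>-T$. The lower truncation in (5) is therefore inactive, and $\mu_i(\bar w)\le19$. By Lemma 5,

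$$
\sum_{j=0}^ly_i^j\ge2^{-22}-4l\theta>0,
$$

so $u_i>0$.

(b) Let $u^*\in\mathcal K\cap[0,2^{T-9}]^l$. No call of ESTIMATE fails, so step 3 is reached. Put $\lambda=\max_i2^{-\bar w_i}u_i^*$, and let $i$ attain the maximum.

Suppose that $\lambda>1$. The point $y=\Delta_{\bar w}^{-1}u^*/\lambda$ shows that $m_i(\bar w)=1$. Hence $G_i(\bar w)=\min\{T,\bar w_i+10\}$, and (7) forces $\bar w_i\ge T-9$. Then $u_i^*=\lambda2^{\bar w_i}>2^{T-9}$, a contradiction.

Thus $\lambda\le1$ and $\Delta_{\bar w}^{-1}u^*\in B$. By Lemma 5(a), $s=0$. ■

## 4 Recovering an optimal solution

Let $\epsilon=1/\kappa$, and let $T=2^q$ be the least power of two with $2^{T-9}\ge\kappa$. Then $q=O(\log\log\kappa)$ and $2^{-T}\le\epsilon$.

Write LEVEL$(\gamma)$ for the algorithm applied to the set (4). We store a preimage $x$ with every point $Ex$ and average the preimages in step 3. By Lemma 7 and Definition 1(i), there are two possible outcomes:

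- LEVEL$(\gamma)$ returns $x\in\mathcal C$ with $f^Tx<\gamma$ and $Ex\ge-\epsilon$;
- it fails, and then $\gamma\le v^*$.

Bisection on $\gamma$ would take about $\log\kappa$ rounds. We avoid it by parametric search [15].

**Lemma 8** *If $\kappa$ satisfies Definition 1(i), an $\epsilon$-solution can be found with $(l+q)^{O(1)}$ subproblems.*

**Proof:** Start one outer run of LEVEL without fixing $\gamma$. When it asks a query $(W,b)$, solve (3) and put $v=v(W,b)$. A *negative answer* means the vector $h$, or "empty" if $W=\emptyset$. Answer the query as follows.

(i) If $v=-\infty$, answer with a point of objective value below $-\kappa$.

(ii) If $v=+\infty$, answer negatively.

(iii) If $v$ is finite, run LEVEL$(v+\epsilon)$. If it fails, answer with a point of objective value below $v+\epsilon$. If it returns a point, record that point, call $v$ *accepted*, and answer negatively.

Every point given as an answer has objective value below $v^*$. If the outer run returns a point with $Ex\ge-\epsilon$, record it as well. Output a recorded point of least objective value.

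By Lemma 7 the outer run and each inner run make $(l+q)^{O(1)}$ queries. It remains to show that some recorded point has objective value below $v^*+\epsilon$.

If some accepted $v$ is at most $v^*$, the point recorded with it has this property. Otherwise let $\gamma$ be the minimum of $v^*+\epsilon$ and all accepted values, so that $\gamma>v^*$. Every point given as an answer lies in $\mathcal K(\gamma)$. Every negative answer came from a subproblem with $v\ge\gamma$, so it is valid for $\mathcal K(\gamma)$.

The outer run is therefore a legitimate run on $\mathcal K(\gamma)$. This set contains $Ex^*\in[0,\kappa]^l$. By Lemma 7 the run returns a point with $Ex\ge-\epsilon$ and $f^Tx<\gamma\le v^*+\epsilon$. ■

Ordinary ratio tests now finish the computation.

**Theorem 2** *Let $\mathcal C$ be convex, suppose that Assumption 1 holds, and let an admissible $\kappa$ be given. Such a $\kappa$ exists whenever $\mathcal C$ is closed and the optimal set of (1) is nonempty and bounded. Then a deterministic algorithm computes an exact optimal solution of (1) with*

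$$
(l+\log\log\kappa)^{O(1)}
$$

*calls to the subproblem solver and $(n+l+\log\log\kappa)^{O(1)}$ other operations. The exponents are absolute constants.*

**Proof:** Obtain an $\epsilon$-solution $x$ from Lemma 8, and repeat the following step.

Put $W=\{i:(Ex)_i\le0\}$ and solve the subproblem $(W,0)$. By Definition 1(ii), it has a feasible point of objective value $v^*$, so $v=v(W,0)\le v^*$.

If the subproblem has a minimizer, call it $x'$. Otherwise $v<v^*$, so $v\le v^*-\epsilon$ by Definition 1(iii). In that case let $x'$ be a feasible point of the subproblem with objective value below $v+\epsilon$, or below $-\kappa$ if $v=-\infty$. In every case

$$
x'\in\mathcal C,\qquad E_Wx'=0,\qquad f^Tx'\le v^*.
$$

If $Ex'\ge0$, then $x'$ is optimal and we stop. Otherwise move $x$ along the segment towards $x'$ until a coordinate of $Ex$ outside $W$ first reaches zero. The coordinates in $W$ stay in $[-\epsilon,0]$. The new point is therefore an $\epsilon$-solution, and its working set is strictly larger. Hence at most $l+1$ steps occur. ■

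**Remark 1** *Theorem 1 is needed only to bound the work between subproblems. The algorithm of Chen, Li and Yannakakis [4] solves the same fixed point problem with $O(l^2q)$ queries, though without a polynomial time bound. With it, LEVEL uses $O(l^6(l+q)q)$ subproblems, and the whole method uses $O(l^{12}(l+q)^2q^2)$.*

**Remark 2** *If no admissible number is known, one can try $\kappa=2^{2^j}$ for $j=1,2,\dots$, abandoning any run that cannot proceed. Every run with an admissible $\kappa$ returns an optimal solution. The bound of Theorem 2 thus persists when a test for optimality is available. We do not provide such a test for general $\mathcal C$.*

## 5 Consequences for conic programs

We first check that the subproblems of a single-cone SOCP still have closed form solutions. The result in [1] assumes strict feasibility, whereas our shifted subproblems may be infeasible or degenerate.

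**Lemma 9** *Let $\mathcal C$ be given by (2), and suppose that $D\bar x\in\operatorname{int}\mathcal Q$ for some $\bar x\in\mathcal C$. Then Assumption 1 can be met by solving a constant number of linear systems and scalar quadratic equations per call.*

The proof is in Appendix A.2. The hypothesis is implied by the constraint qualification of [8]. So for a single-cone SOCP with a nonempty bounded optimal set and a given admissible $\kappa$, Theorem 2 replaces $l2^l$ closed form subproblems by $(l+\log\log\kappa)^{O(1)}$ of them.

For integer data an admissible number can be written down in advance.

**Corollary 1** *Let $\mathcal C$ be defined by linear equations and any number of second-order cone and semidefinite constraints. Suppose that the data of (1) consist of $N$ integers of at most $L$ bits each, and that the optimal set is nonempty and bounded. Under Assumption 1, an exact optimal solution can be computed with $(N+\log L)^{O(1)}$ subproblems and other operations.*

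**Proof:** We use the following bound of Renegar [18, Proposition 1.3]. Consider a subset of $\mathbf R$ defined by a first-order formula with $\omega$ quantifier blocks of sizes $n_1,\dots,n_\omega$. Suppose that the formula has $m$ polynomials of degree at most $d\ge2$, with integer coefficients of at most $L'$ bits. Then each connected component of the set contains a point of absolute value at most $R$, where

$$
\log R\le L'(md)^{2^{O(\omega)}n_1\cdots n_\omega}.
$$

A second-order cone constraint is a pair of polynomial inequalities. A constraint $A(x)\succeq0$ says that all coefficients of $\det(tI+A(x))$, as a polynomial in $t$, are nonnegative. Thus $\mathcal C$ is defined by $N^{O(1)}$ polynomials of degree $N^{O(1)}$, with coefficients of $LN^{O(1)}$ bits.

Fix $W$, and consider the numbers $\kappa\ge4$ that satisfy (i), (ii), and (iii) for this $W$. By Lemma 1 they form a nonempty half-line. It is defined by a formula with a bounded number of quantifier blocks, each of size $O(n)$. It therefore contains a point with $\log\kappa\le L\,2^{N^{O(1)}}$.

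This bound does not depend on $W$. Hence $\kappa=2^{2^j}$ is admissible for some explicit $j=\lceil\log_2L\rceil+N^{O(1)}$. Compute it by $j$ squarings and apply Theorem 2. ■

The corollary is a reduction and does not say how to solve the inequality-free subproblems. We leave open whether the dependence on $\kappa$ in Theorem 2 can be removed for general convex sets.

## A Proofs

### A.1 Proof of Lemma 1

Conditions (i) and (iii) hold for large $\kappa$, since there are finitely many working sets.

The set of 1-solutions is closed and convex. It has the same recession cone as the optimal set, so it is compact. Suppose that (ii) fails for $\epsilon_t$-solutions $x^t$ with $\epsilon_t\to0$. After passing to a subsequence, the $x^t$ converge and the set $W=\{i:(Ex^t)_i\le0\}$ is constant. The limit is an optimal solution with $E_Wx=0$, a contradiction. ■

### A.2 Proof of Lemma 9

Let $\mathcal X=\{x:Hx=g,\ E_Wx=b\}$. If $\mathcal X$ is empty, Gaussian elimination gives $h$ with $h^T(E_Wx-b)=-1$ whenever $Hx=g$, and we are done.

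Otherwise write $D\mathcal X=y_0+V$, where $V$ is a subspace and $y_0\perp V$. If $f^Tx$ is not determined by $Dx$ on $\mathcal X$, then the subproblem is unbounded whenever it is feasible, and we put $c=0$. If it is determined, then $f^Tx=c^TDx+c_0$ on $\mathcal X$ for some $c\in V$.

Let $e=(1,0,\dots,0)^T$ be the axis of $\mathcal Q$, and consider three problems:

$$
\min\{c^Ty:\ y\in\mathcal Q\cap(y_0+V)\},\tag{8}
$$

$$
\min\{y_0^Tz:\ z\in\mathcal Q\cap(c+V^\perp)\},\tag{9}
$$

$$
\min\{y_0^Tz:\ z\in\mathcal Q\cap V^\perp,\ e^Tz=1\}.\tag{10}
$$

Let $P$ be the orthogonal projection onto $V$, and put

$$
U=\operatorname{span}\{Pe,\ c\}\oplus\operatorname{span}\{e-Pe,\ y_0\}.
$$

The orthogonal projection onto $U$ commutes with $P$ and fixes $e$, $c$ and $y_0$. It maps $\mathcal Q$ into itself, because it preserves $e^Ty$ and does not increase the Euclidean norm. All three problems can therefore be restricted to $U$.

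Each restricted problem minimizes a linear function over a section of $\mathcal Q$ of dimension at most two. Such a section is bounded by a possibly degenerate conic. The quadratic formula gives the infimum, together with a minimizer or a point below any larger value. Solving (8) and lifting to $\mathcal X$ provides parts (a) and (b) of Assumption 1. For part (c) there are two cases.

(i) Suppose that (10) has a solution $z$ with $y_0^Tz\le0$. The function $z^TDx$ equals $y_0^Tz$ on $\mathcal X$. A linear system therefore gives $h$ such that

$$
h^T(E_Wx-b)=y_0^Tz-z^TDx\quad\text{whenever }Hx=g.
$$

The right side is nonpositive on $\mathcal C$ and negative at $\bar x$. Hence $h$ is valid and nonzero.

(ii) Otherwise $y_0+V$ meets the interior of $\mathcal Q$, by the separation theorem. If $v=-\infty$, any nonzero $h$ will do. If $v$ is finite, conic duality [1] shows that (9) has a minimizer $z$ and that $f^Tx-z^TDx=v$ on $\mathcal X$. A linear system gives $h$ such that

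$$
h^T(E_Wx-b)=f^Tx-v-z^TDx\quad\text{whenever }Hx=g.
$$

The right side is negative for every $x\in\mathcal C$ with $f^Tx<v$. If $h=0$, there is no such $x$, and any nonzero vector may be returned instead. ■
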